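\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newcommand{\dd}[1]{\,\mathrm{d}#1}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Expect}{\mathbb{E}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\YY}{\mathbf{Y}}
\newcommand{\cS}{\mathrm{S}}
\newcommand{\cN}{\mathrm{N}}
\newcommand{\cOF}{\mathrm{OF}}
\newcommand{\cOE}{\mathrm{OE}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\Opt}{\mathcal{O}}
\newcommand{\Refi}{\mathcal{R}}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{From nested events to optimal conformity measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This note gives a simpler proof of the theorem of Vovk, Petej, and Fedorova
  describing all optimal conformity measures for label-conditional conformal prediction.
  The proof is self-contained and obtains both directions of the theorem
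  from the inequality $\Prob(E\cap F)\le\min(\Prob(E),\Prob(F))$.
\end{abstract}

\section{Introduction}

A conformal predictor ranks observations by their conformity scores
and rejects the labels that would give the test object too low a rank.
The true label is rejected with the same probability whatever the ranking,
and so a ranking is judged by how well it disposes of the false labels.
Vovk, Petej, and Fedorova (\cite{VPF}, Theorem~1) found the best rankings
for label-conditional prediction when the data-generating distribution $Q$ is known.
Under each of four criteria of efficiency,
they are exactly the rankings that respect all strict inequalities
between the conditional probabilities $Q(y\mid x)$ of the same label.

After recalling the definitions (Sect.~\ref{sec:criteria})
we prove this theorem in the following way (Sect.~\ref{sec:optimal}).
The expected number of rejected labels is written as an integral
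of the probabilities of intersections $E\cap F$,
where $E$ says that the p-value is small
and $F$ says that the conditional probability is small.
The conformity measure has no influence on the probability of either event,
so the best it can do is to make the two events nested.
A correct ranking always makes them nested,
whereas a misranked pair of objects puts positive probability
in both $E\setminus F$ and $F\setminus E$.

\subsection*{Comparisons with related work}

The proof in \cite{VPF} refers the reader to the Neyman--Pearson argument for its main step.
The closest detailed proof that we know of is due to
Vovk, Nouretdinov, Fedorova, Petej, and Gammerman
(\cite{VNFPG}, Theorem~1, with the label-conditional case in Sect.~8.3).
It matches conformity measures with randomized tests,
applies both the sufficiency and the necessity parts of the Neyman--Pearson lemma,
describes the optimal measures at each significance level by three thresholds,
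and combines these descriptions over all levels.
A separate right-continuity lemma, proved by dominated convergence,
then shows that failure at one level entails failure on an interval of levels.
None of these steps is needed below.
We never construct a most powerful test or its critical value,
ties require no separate treatment,
and the interval of bad levels is read off from the misranked pair.
What we keep from \cite{VPF,VNFPG} are the elementary identities~\eqref{eq:identities}
linking the four criteria.

The Neyman--Pearson lemma also underlies the related results
of Sadinle, Lei, and Wasserman (\cite{SLW}, Sect.~2),
which concern a fixed level and set ties at the threshold aside,
and of Tibshirani, Barber, and Ramdas (\cite{TBR}, Sect.~6),
which concern finite samples and marginal coverage.
Expected p-values can alternatively be handled by pairwise comparisons,
via the area under the ROC curve (see, e.g., \cite{BCS}, Appendix~A.1),
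but this does not give optimality at each individual significance level.

The device we use instead is classical.
Slicing a function into level sets and bounding the measure of each intersection
is the standard proof of the Hardy--Littlewood rearrangement inequality
(see, e.g., \cite{LL}, Theorems~1.13 and~3.4),
a close relative of the Neyman--Pearson lemma;
in probability theory the bound is associated with Fr\'echet and Hoeffding.
The contribution of this note is only the observation
that the device yields the whole theorem, converse included.
No result from the works cited is used in the proof.

\section{Idealized label-conditional predictors and their efficiency}
\label{sec:criteria}

Our setting is that of \cite{VPF}, Sect.~3.
The \emph{object space} $\XX$ and the \emph{label space} $\YY$ are finite,
and $Q$ is a fixed probability measure on $\XX\times\YY$ with $Q(x,y)>0$ for all $(x,y)$.
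Its marginals are $Q_{\XX}$ and $Q_{\YY}$, and its conditionals are
\[
  Q(y\mid x):=\frac{Q(x,y)}{Q_{\XX}(x)},
  \qquad
  Q_y(x):=\frac{Q(x,y)}{Q_{\YY}(y)}.
\]
We write $U$ for the uniform distribution on $[0,1]$
and $\Prob_y$ for the probability measure $Q_y\times U$ on $\XX\times[0,1]$.

With $Q$ fixed, an \emph{idealized conformity measure}
is just a function $A:\XX\times\YY\to\mathbb{R}$; its values are called \emph{scores}.
Given $\tau\in[0,1]$, it determines the \emph{label-conditional p-values}
\begin{equation}\label{eq:p}
  p_A(x,y,\tau)
  :=
  Q_y\{x'\mid A(x',y)<A(x,y)\}
  +
  \tau\,Q_y\{x'\mid A(x',y)=A(x,y)\}
\end{equation}
and, at each \emph{significance level} $\epsilon\in(0,1)$, the \emph{prediction sets}
\[
  \Gamma_A^{\epsilon}(x,\tau):=\{y\in\YY\mid p_A(x,y,\tau)>\epsilon\}.
\]

Formula \eqref{eq:p} can be read as follows.
For a fixed $y$, cut $[0,1]$ into consecutive intervals,
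one for each distinct value of $A(\cdot,y)$ in increasing order,
the length of an interval being the (positive) $Q_y$-probability of its value.
Let $I(x,y)$ be the interval belonging to the value $A(x,y)$.
As $\tau$ goes from $0$ to $1$,
the p-value $p_A(x,y,\tau)$ traverses $I(x,y)$ from left to right at a constant speed.
Under $\Prob_y$ each interval is chosen with probability equal to its length,
and therefore
\begin{equation}\label{eq:uniform}
  p_A(x,y,\tau)\text{ is uniform on }[0,1]\text{ when }(x,\tau)\sim\Prob_y.
\end{equation}

\subsection*{The S, N, OF, and OE criteria}

With $\Expect$ denoting expectation over $((x,y),\tau)\sim Q\times U$, set
\begin{align*}
  \cS_A&:=\Expect\sum_{y'\in\YY}p_A(x,y',\tau),
  &
  \cN_A(\epsilon)&:=\Expect\left|\Gamma_A^{\epsilon}(x,\tau)\right|,\\
  \cOF_A&:=\Expect\sum_{y'\ne y}p_A(x,y',\tau),
  &
  \cOE_A(\epsilon)&:=\Expect\left|\Gamma_A^{\epsilon}(x,\tau)\setminus\{y\}\right|
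\end{align*}
(the letters stand for sum, number, observed fuzziness, and observed excess).
We call $A$
\begin{itemize}
\item
  \emph{S-optimal} if $\cS_A\le\cS_B$ for all idealized conformity measures $B$,
  and likewise for OF;
\item
  \emph{N-optimal} if $\cN_A(\epsilon)\le\cN_B(\epsilon)$
  for all such $B$ and all $\epsilon\in(0,1)$,
  and likewise for OE.
\end{itemize}
The measures optimal under a criterion $C$ form the set $\Opt(C)$.

\section{Optimality of the refinements of conditional probability}
\label{sec:optimal}

The \emph{conditional probability} conformity measure is $\CP(x,y):=Q(y\mid x)$.
The set $\Refi(\CP)$ of its \emph{refinements} consists of all $A$ such that
\[
  Q(y\mid x_1)<Q(y\mid x_2)
  \Longrightarrow
  A(x_1,y)<A(x_2,y)
\]
whenever $x_1,x_2\in\XX$ and $y\in\YY$.
In particular, $\CP\in\Refi(\CP)$.

\begin{theorem}[Vovk, Petej, and Fedorova]\label{thm:main}
  $\Opt(\cS)=\Opt(\cOF)=\Opt(\cN)=\Opt(\cOE)=\Refi(\CP)$.
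\end{theorem}

\begin{proof}
  Let $A$ be arbitrary.
  For $y\in\YY$, $\epsilon\in(0,1)$, and $t>0$, consider the events
  \[
    E=E_{y,\epsilon}:=\{(x,\tau)\mid p_A(x,y,\tau)\le\epsilon\},
    \qquad
    F=F_{y,t}:=\{(x,\tau)\mid 1/Q(y\mid x)>t\}.
  \]
  The label $y$ is missing from the prediction set with probability $(Q_{\XX}\times U)(E)$, and
  \[
    Q_{\XX}(x)
    =
    \frac{Q(x,y)}{Q(y\mid x)}
    =
    Q_{\YY}(y)\,Q_y(x)\int_0^{\infty}1_{\{1/Q(y\mid x)>t\}}\dd{t}.
  \]
  Since $\Prob_y(E)=\epsilon$ by \eqref{eq:uniform}, we obtain
  \begin{equation}\label{eq:main}
    \begin{split}
      \left|\YY\right|-\cN_A(\epsilon)
      &=
      \sum_y Q_{\YY}(y)\int_0^{\infty}\Prob_y(E\cap F)\dd{t}\\
      &\le
      \sum_y Q_{\YY}(y)\int_0^{\infty}\min\bigl(\epsilon,\Prob_y(F)\bigr)\dd{t}.
    \end{split}
  \end{equation}
  The last expression does not depend on $A$,
  and it is finite because $F$ is empty for large~$t$.

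  Suppose $A\in\Refi(\CP)$.
  Compared with any point outside $F$,
  any point of $F$ has a smaller $Q(y\mid x)$, hence a smaller score,
  hence a p-value that is no larger.
  So if $E$ contains a point outside $F$, it contains all of $F$.
  Thus $E\subseteq F$ or $F\subseteq E$,
  and \eqref{eq:main} is an equality for every $\epsilon$.

  Suppose $A\notin\Refi(\CP)$, say
  $Q(y\mid x_1)<Q(y\mid x_2)$ but $A(x_1,y)\ge A(x_2,y)$,
  so that $I(x_1,y)$ coincides with $I(x_2,y)$ or lies to its right.
  Take any $\epsilon$ in the interior of $I(x_2,y)$.
  For every $t$ strictly between $1/Q(y\mid x_2)$ and $1/Q(y\mid x_1)$,
  \[
    (x_2,\tau)\in E\setminus F\text{ for all $\tau$ near $0$},
    \qquad
    (x_1,\tau)\in F\setminus E\text{ for all $\tau$ near $1$},
  \]
  and so $\Prob_y(E\cap F)$ is less than both $\Prob_y(E)$ and $\Prob_y(F)$.
  Thus \eqref{eq:main} is strict for all $\epsilon$ in a non-empty open interval.

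  We have shown that $\cN_A\ge\cN_{\CP}$ on $(0,1)$ for every $A$,
  with equality everywhere if $A$ is a refinement
  and strict inequality on an interval if it is not.
  This settles all four criteria, since
  \begin{equation}\label{eq:identities}
    \cS_A=\int_0^1\cN_A(\epsilon)\dd{\epsilon},
    \qquad
    \cOF_A=\cS_A-\tfrac12,
    \qquad
    \cOE_A(\epsilon)=\cN_A(\epsilon)-(1-\epsilon).
  \end{equation}
  Here the first identity follows from $p=\int_0^1 1_{\{p>\epsilon\}}\dd{\epsilon}$,
  and the other two subtract the contribution of the true label,
  whose p-value is uniform by~\eqref{eq:uniform}.
\end{proof}

The following remarks are not needed for Theorem~\ref{thm:main};
they show that the same argument covers its variants in \cite{VPF} and \cite{VNFPG}.

\begin{remark}
  As in \cite{VPF}, Remark~1, the p-values in the S criterion may be transformed.
  Let $\phi$ be continuous, strictly increasing, and integrable on $(0,1]$,
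  such as $\phi=\ln$.
  The identity $\phi(p)=\phi(1)-\int_0^1 1_{\{p\le\epsilon\}}\dd{\phi(\epsilon)}$ gives
  \[
    \Expect\sum_{y'\in\YY}\phi(p_A(x,y',\tau))
    =
    \left|\YY\right|\phi(1)
    -
    \int_0^1\bigl(\left|\YY\right|-\cN_A(\epsilon)\bigr)\dd{\phi(\epsilon)}.
  \]
  The left-hand side is finite by \eqref{eq:uniform},
  the ratios $Q_{\XX}(x)/Q_{y'}(x)$ being bounded.
  As $\mathrm{d}\phi$ gives positive mass to every non-empty open interval,
  the minimizers are again exactly the refinements of CP.
\end{remark}

\begin{remark}
  Observations of probability zero, which are allowed in \cite{VNFPG},
  can be admitted provided both marginals are positive.
  (Set $1/0:=\infty$; some intervals may now be single points, which does not affect \eqref{eq:uniform}.)
  Each such $(x,y)$ adds $Q_{\XX}(x)\,U\{\tau\mid p_A(x,y,\tau)\le\epsilon\}$
  to the middle expression in \eqref{eq:main},
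  and we add $Q_{\XX}(x)$ to the last expression.
  For a refinement the two additions agree, because $p_A(x,y,\tau)=0$.
  For a misranked pair we always have $Q(x_2,y)>0$.
  If $Q(x_1,y)>0$ as well, the proof is unchanged;
  otherwise the strict inequality comes from the additions for $(x_1,y)$,
  as $p_A(x_1,y,\tau)>\epsilon$ for $\tau$ near~$1$.
\end{remark}

\begin{remark}
  In the unconditional version (\cite{VNFPG}, Theorem~1)
  both p-values and refinements compare all observations, regardless of their labels.
  To prove it, regard $E$ and $F$ as sets of triples $(x,y,\tau)$,
  replace $\Prob_y$ by $Q\times U$,
  delete $\sum_y Q_{\YY}(y)$ from \eqref{eq:main},
  and let the two misranked observations have arbitrary labels.
\end{remark}

\begin{thebibliography}{9}

\bibitem{BCS}
  Vansh Bansal, Tianyu Chen, and James~G. Scott.
  Conformal C2ST: Turning weak classifiers into strong two-sample tests.
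  arXiv:2507.17026, 2025.

\bibitem{LL}
  Elliott~H. Lieb and Michael Loss.
  \emph{Analysis}.
  American Mathematical Society, Providence, RI, second edition, 2001.

\bibitem{SLW}
  Mauricio Sadinle, Jing Lei, and Larry Wasserman.
  Least ambiguous set-valued classifiers with bounded error levels.
  \emph{Journal of the American Statistical Association}, 114:223--234, 2019.
  arXiv:1609.00451.

\bibitem{TBR}
  Ryan~J. Tibshirani, Rina Foygel Barber, and Aaditya Ramdas.
  Conformal prediction through the lens of hypothesis testing:
  Universality, impossibility, and optimality.
  arXiv:2608.27310, 2026.

\bibitem{VNFPG}
  Vladimir Vovk, Ilia Nouretdinov, Valentina Fedorova, Ivan Petej, and Alex Gammerman.
  Criteria of efficiency for conformal prediction.
  arXiv:1603.04416, 2016 (the version whose numbering is used here).
  Journal version: Criteria of efficiency for set-valued classification.
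  \emph{Annals of Mathematics and Artificial Intelligence}, 81:21--46, 2017.

\bibitem{VPF}
  Vladimir Vovk, Ivan Petej, and Valentina Fedorova.
  From conformal to probabilistic prediction.
  arXiv:1406.5600, 2014.

\end{thebibliography}

\end{document}
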